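\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Enforceable payoff relations in repeated multiplayer social dilemmas with individual and time-varying discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-determinant (ZD) strategies let one player impose a linear relation on the payoffs of a repeated game. The relations that can be imposed are known when all players share one constant discount factor. This paper gives necessary and sufficient conditions for exact and approximate enforcement, by strategies of any memory, when every player has an individual summable discount function. For regular discounting, frequent rounds and relations that are monotone in the enforcing player's action, exact enforcement is decided by two explicit integral conditions. Two consequences are derived for symmetric social dilemmas. First, if all players have long-run discount factors in $(0,1)$ and those of the co-players are not all equal, a relation involving a co-player can be enforced only if a strict majority of the group has the enforcing player's factor. The number of players required is determined exactly. Second, fair strategies, which do not exist under a common discount factor, exist under suitable individual discount functions if and only if cooperation is the strictly better reply to unanimous cooperation or to unanimous defection. The results are applied to the public goods game and the snowdrift game.
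\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ooperation} among self-interested individuals often rests on the prospect of meeting again, and thus on the weight that each of them gives to the future. Repeated interaction also gives a single individual a surprising amount of control. Press and Dyson \cite{PD} found that a player in the repeated prisoner's dilemma can impose a linear relation between the two payoffs, whatever the opponent does. These zero-determinant (ZD) strategies were carried over to multiplayer games in \cite{HWTN,Pan}, to discounted two-player games in \cite{HTS,IM}, and to general action spaces in \cite{MH}. Govaert and Cao \cite[Theorem 1]{GC} characterized the relations that memory-one ZD strategies enforce in discounted multiplayer social dilemmas, and they computed threshold discount factors. An existence criterion for ZD strategies in general finite games was given in \cite{Ueda}. The most complete result that we know of is due to Dimou and McAvoy \cite{DM}, who determined the relations that strategies of arbitrary memory can enforce, together with the least discount factor needed.

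Where these works discount, they use one factor that is constant in time and common to all players. Less is known without this assumption, and its removal is proposed as future work in \cite{GC}. ZD strategies were adapted to an uncertain discount factor in \cite{GC2}. For a class of Markov strategies, it was shown in \cite{Tan} that control requires a constant continuation probability. In \cite{Kangas} the opponent decides when the game ends. Unequal discount factors are known to change the equilibrium payoffs of repeated games \cite{LP}, but we know of no characterization of unilateral control in that setting.

In this paper each player has an arbitrary summable discount function, and strategies are unrestricted. Theorem~\ref{thm:general} characterizes the relations that can be enforced within any prescribed error. For regular discounting and frequent rounds, Theorem~\ref{thm:explicit} turns this into explicit inequalities. They are necessary and sufficient for monotone relations, a class that includes every relation in \cite[Theorem 1]{GC}, and they reduce to the inequalities of that theorem under a common discount factor.

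The assumption of a common factor turns out to matter in both directions. With three or more players and pairwise distinct discount factors, no relation involving a co-player can be enforced exactly. Theorem~\ref{thm:majority} finds how many equally patient players are needed. On the other hand, fair strategies, which are excluded under common discounting \cite{GC,DM}, become possible in the games identified by Theorem~\ref{thm:fair}. Finally, Theorem~\ref{thm:error} shows that a relation that is enforceable with slack under a common factor survives small differences in patience with an exponentially small error.

The proof of Theorem~\ref{thm:general} builds on two existing ideas. The first is to track the set of attainable continuation values, which goes back to \cite{APS} and was applied to payoff control in \cite{Pal}. The second is to mix between two extremal actions \cite{MH} or two extremal mixed actions \cite{DM}.

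Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:rules} reduces enforcement to a deterministic problem. Section~\ref{sec:existence} characterizes the enforceable relations. Section~\ref{sec:conditions} studies the discount functions that permit control, and Section~\ref{sec:applications} treats two examples. The main proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:final} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Symmetric multiplayer games}
In each round $t=0,1,\dots$, each of $n\geq2$ players either cooperates ($C$) or defects ($D$). A player with $z$ cooperating co-players earns $a_z$ by cooperating and $b_z$ by defecting. The following assumption is in force throughout.

\begin{assumption}[Social dilemma \cite{HWTN,GC}]\label{ass:dilemma}
The sequences $(a_z)$ and $(b_z)$ are nondecreasing, $b_{z+1}>a_z$ for $0\leq z<n-1$, and $a_{n-1}>b_0$.
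\end{assumption}

\begin{example}[Public goods game]
Here $a_z=rc(z+1)/n-c$ and $b_z=rcz/n$, with $c>0$ and $1<r<n$.
\end{example}

\begin{example}[Multiplayer snowdrift game]
Here $a_z=b-c/(z+1)$, $b_0=0$, and $b_z=b$ for $z\geq1$, with $b>c>0$.
\end{example}

Player $i$ is called the \emph{key player}. We write $x\in[0,1]$ for her probability to cooperate and $y\in\{C,D\}^{n-1}$ for the actions of her co-players. The resulting expected single-round payoff of player $j$ is $g^j(x,y)$, which is affine in $x$.

\subsection{Strategies and discount functions}
A strategy assigns a probability to cooperate to every finite history of action profiles $\sigma^0,\dots,\sigma^{t-1}$. A \emph{discount function} is a sequence $d(t)\geq0$ with $d(0)>0$ and $\sum_td(t)=1$. Player $j$ has her own discount function $d_j$, and her payoff is
\[
\pi^j=\mathbb E\sum_{t=0}^\infty d_j(t)\,g^j(\sigma^t).
\]
The function $d_j$ is \emph{geometric} with factor $\delta_j\in(0,1)$ if $d_j(t)=(1-\delta_j)\delta_j^t$. It is \emph{quasi-hyperbolic} \cite{Laibson} if it is proportional to $1,\lambda\delta_j,\lambda\delta_j^2,\dots$ with $0<\lambda<1$. More generally, it has \emph{long-run factor} $\delta_j\in(0,1)$ if it is positive and $d_j(t+1)/d_j(t)\to\delta_j$.

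\section{Payoff relations in games with individual discounting}\label{sec:rules}

\begin{definition}[Enforceable payoff relations]
A \emph{relation} is a pair $(\alpha,\gamma)$ with $\alpha\in\mathbb R^n\setminus\{0\}$ and $\gamma\in\mathbb R$. For $\eps\geq0$, it is \emph{$\eps$-enforceable} if the key player has a strategy for which
\[
\Big|\sum_j\alpha_j\pi^j-\gamma\Big|\leq\eps
\]
against all strategies of the co-players. It is \emph{enforceable} if this holds with $\eps=0$.
\end{definition}

The relations studied in \cite{HWTN,GC} have the form
\begin{equation}\label{eq:slw}
\sum_{j\neq i}w_j\pi^j=s\pi^i+(1-s)l,\qquad\sum_{j\neq i}w_j=1,
\end{equation}
with slope $s$, baseline $l$ and weights $w$. Listing the key player's coordinate first, they correspond to $\alpha=(-s,w)$ and $\gamma=(1-s)l$.

For $\beta\in\mathbb R^n$, let $f(\beta,x,y)=\sum_j\beta_jg^j(x,y)$ and define
\begin{align*}
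m(\beta,x)&=\min_yf(\beta,x,y),& v^+(\beta)&=\max_xm(\beta,x),\\
M(\beta,x)&=\max_yf(\beta,x,y),& v^-(\beta)&=\min_xM(\beta,x).
\end{align*}
The \emph{spread} $\omega=M-m$ measures how far the co-players can move $f$ in one round. The \emph{gap} $\Gamma=v^+-v^-$ measures how far the key player can move it in spite of them, and may be negative. Let $\|\cdot\|$ be the $\ell^1$ norm and let $K$ be the largest absolute single-round payoff. As functions of $\beta$, each of $m,M,v^+,v^-$ is positively homogeneous and $K$-Lipschitz.

In round $t$, a relation weighs the single-round payoffs by
\[
\beta^t=\big(\alpha_jd_j(t)\big)_{j=1}^n.
\]
Under individual discounting, the direction of this vector changes over time. A \emph{rule} assigns a probability $x_t$ to every finite sequence $y_0,\dots,y_{t-1}$ of co-player actions. The next lemma shows that rules are all that the key player needs. Its ``if'' part is the argument of \cite[Lemma 1]{DM}.

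\begin{lemma}[Reduction to rules]\label{lem:rules}
A relation is $\eps$-enforceable if and only if some rule satisfies
\begin{equation}\label{eq:rule}
\Big|\sum_{t\geq0}f(\beta^t,x_t,y_t)-\gamma\Big|\leq\eps
\end{equation}
for every infinite sequence $y_0,y_1,\dots$
\end{lemma}

\begin{IEEEproof}
Take a strategy that $\eps$-enforces the relation, and let the co-players follow a fixed sequence. The probability $x_t$ that the key player cooperates in round $t$, averaged over her own earlier actions, depends only on $y_0,\dots,y_{t-1}$. This defines a rule for which the sum in \eqref{eq:rule} equals $\sum_j\alpha_j\pi^j$.

Conversely, let the key player follow a rule against arbitrary strategies. Given the history, her action in round $t$ is independent of $y_t$. Hence $\sum_j\alpha_j\pi^j$ is the expectation of the sum in \eqref{eq:rule}.
\end{IEEEproof}

\begin{problem}[The existence problem]
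Given discount functions $d_1,\dots,d_n$ and $\eps\geq0$, which relations are $\eps$-enforceable?
\end{problem}

\section{Existence of enforcing strategies under individual discounting}\label{sec:existence}

We first solve the problem in full generality. The theorems of this section and the next are proved in Section~\ref{sec:proofs}.

\begin{theorem}[Characterization for arbitrary discount functions]\label{thm:general}
A relation $(\alpha,\gamma)$ is $\eps$-enforceable if and only if there are two sequences $(x_t^+)$ and $(x_t^-)$ in $[0,1]$ such that
\begin{equation}\label{eq:level}
\sum_{t\geq0}M(\beta^t,x_t^-)-\eps\leq\gamma\leq\sum_{t\geq0}m(\beta^t,x_t^+)+\eps
\end{equation}
and, for every $t\geq0$ and both signs,
\begin{equation}\label{eq:tail}
\omega(\beta^t,x_t^\pm)\leq2\eps+\sum_{h>t}\big[m(\beta^h,x_h^+)-M(\beta^h,x_h^-)\big].
\end{equation}
\end{theorem}

Condition \eqref{eq:tail} says that the rounds after $t$ can absorb whatever the co-players do in round $t$. The proof does not use Assumption~\ref{ass:dilemma}. It applies to any finite stage game if $x$ ranges over the key player's mixed actions.

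\begin{remark}
Under a common geometric factor $\delta$, constant sequences satisfy \eqref{eq:level} and \eqref{eq:tail} with $\eps=0$ exactly when
\begin{gather}
M(\alpha,x^-)\leq\gamma\leq m(\alpha,x^+),\label{eq:commonlevel}\\
(1-\delta)\,\omega(\alpha,x^\pm)\leq\delta\big[m(\alpha,x^+)-M(\alpha,x^-)\big].\label{eq:commontail}
\end{gather}
This is the setting of \cite{DM}. The ZD strategies of \cite{GC} correspond to $x^+=1$ and $x^-=0$.
\end{remark}

The choice $x_t^+=1$, $x_t^-=0$ always leads to a strategy of ZD type.

\begin{proposition}[Time-varying ZD strategies]\label{prop:zd}
Suppose \eqref{eq:level} and \eqref{eq:tail} hold with $\eps=0$, $x_t^+=1$ and $x_t^-=0$. Let $W_t=\sum_{h\geq t}[m(\beta^h,1)-M(\beta^h,0)]$. Then the relation is enforced by the time-varying memory-one strategy
\begin{equation}\label{eq:zd}
\begin{aligned}
W_0\,p_0&=\gamma-\textstyle\sum_tM(\beta^t,0),\\
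W_{t+1}\,p_{t+1}(x,y)&=W_t\,x+M(\beta^t,0)-f(\beta^t,x,y).
\end{aligned}
\end{equation}
Here $p_{t+1}(x,y)$ is the probability to cooperate after the actions $x\in\{0,1\}$ and $y$ in round $t$. It is arbitrary if $W_{t+1}=0$, and likewise for $p_0$.
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:level} and \eqref{eq:tail}, the right-hand sides lie in $[0,W_0]$ and $[0,W_{t+1}]$. Take expectations in the second line and sum over $t$. The terms containing $W_t$ telescope, and $W_t\to0$. What remains is $\sum_j\alpha_j\pi^j=W_0p_0+\sum_tM(\beta^t,0)=\gamma$.
\end{IEEEproof}

Theorem 1 of \cite{GC} describes what ZD strategies can enforce when the common factor is close to one. To pose the same question for individual discounting, let each round last a time $\Delta>0$, and put
\[
d_j(t)=\int_{t\Delta}^{(t+1)\Delta}\varphi_j(\tau)\,d\tau .
\]

\begin{assumption}[Regular discounting]\label{ass:regular}
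Each $\varphi_j$ is a positive, nonincreasing, continuously differentiable probability density on $[0,\infty)$, and $|\varphi_j'|\leq H\varphi_j$ for a constant $H$. Every linear combination of $\varphi_1,\dots,\varphi_n$ changes sign only finitely often.
\end{assumption}

The assumption allows any mix of exponential densities $\theta_je^{-\theta_j\tau}$ and hyperbolic densities proportional to $(1+\theta_j\tau)^{-p_j}$ with $p_j>1$. Indeed, their linear combinations are analytic and ultimately of constant sign \cite{Hardy}. Define
\[
\beta(\tau)=\big(\alpha_j\varphi_j(\tau)\big)_{j=1}^n,\qquad G(\tau)=\int_\tau^\infty\Gamma(\beta(u))\,du .
\]
We call a relation \emph{monotone} if, for some $\kappa>0$ and all $\tau,y$,
\begin{equation}\label{eq:monotone}
f(\beta(\tau),1,y)-f(\beta(\tau),0,y)\geq\kappa\|\beta(\tau)\|.
\end{equation}
Suppose, for example, that $(a_z)$ and $(b_z)$ are strictly increasing and $a_z<b_z$ for all $z$, as in the prisoner's dilemma and the public goods game. Then every relation \eqref{eq:slw} with $s\geq0$ and $w\geq0$ is monotone, whatever the densities.

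\begin{theorem}[Explicit characterization for frequent rounds]\label{thm:explicit}
Let Assumption~\ref{ass:regular} hold, and consider the conditions
\begin{gather}
\int_0^\infty v^-(\beta(\tau))\,d\tau\leq\gamma\leq\int_0^\infty v^+(\beta(\tau))\,d\tau,\label{eq:intlevel}\\
\inf_{\tau\geq0}\frac{G(\tau)}{\|\beta(\tau)\|}>0.\label{eq:inttail}
\end{gather}
\begin{enumerate}
\item[a)] A monotone relation is enforceable for arbitrarily small $\Delta$ if and only if \eqref{eq:intlevel} and \eqref{eq:inttail} hold. In that case \eqref{eq:zd} enforces it for all sufficiently small $\Delta$.
\item[b)] Any relation that satisfies \eqref{eq:inttail}, and \eqref{eq:intlevel} with strict inequalities, is enforceable for all sufficiently small $\Delta$. Any relation that is enforceable for arbitrarily small $\Delta$ satisfies \eqref{eq:intlevel} and $G\geq0$.
\end{enumerate}
\end{theorem}

\begin{remark}
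Let all players have the same exponential density. For a monotone relation, \eqref{eq:intlevel} and \eqref{eq:inttail} then say that $M(\alpha,0)\leq\gamma\leq m(\alpha,1)$ with at least one strict inequality. For \eqref{eq:slw}, with $\hat w_z$ the sum of the $z$ smallest weights and $a_{-1}=b_n=0$,
\begin{align*}
m(\alpha,1)&=\min_z\,\{(1-s)a_z+\hat w_{n-z-1}(b_{z+1}-a_z)\},\\
M(\alpha,0)&=\max_z\,\{(1-s)b_z-\hat w_z(b_z-a_{z-1})\}.
\end{align*}
We thus obtain the inequalities of \cite[Theorem 1]{GC}. Every relation that satisfies them is monotone, because $m(\alpha,1)>M(\alpha,0)$.
\end{remark}

\section{Conditions on discount functions}\label{sec:conditions}

So far the discount functions were given. We now ask which of them allow control.

\begin{problem}[The patience problem]
How similar must the players' discount functions be for control to be possible, and can differences between them help the key player?
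\end{problem}

\subsection{The number of equally patient players}

\begin{theorem}[A majority is needed]\label{thm:majority}
Suppose all players have long-run factors, and those of the co-players are not all equal. Let $k$ be the number of players, the key player included, whose factor is $\delta_i$.
\begin{enumerate}
\item[a)] If a relation with $\alpha_j\neq0$ for some co-player $j$ is enforceable, then
\begin{equation}\label{eq:quorum}
a_{k-1}>b_{n-k},
\end{equation}
and in particular $k>n/2$. Moreover, $\alpha_i\neq0$, and $\alpha_j=0$ for every $j$ with $\delta_j>\delta_i$.
\item[b)] Conversely, if \eqref{eq:quorum} holds, such a relation is enforceable whenever these $k$ players discount geometrically and $\delta_i\geq\bar\delta$. Here $\bar\delta<1$ depends only on the stage game.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:quorum} says that $k$ players earn more by cooperating among defectors than by defecting among cooperators. For $n\geq3$, part a) rules out every relation involving a co-player when the factors are pairwise distinct, however close they are to each other and to one.

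The next result also covers co-players who share a factor, including the case $n=2$.

\begin{proposition}[A more patient key player]\label{prop:patient}
Suppose all players have long-run factors, $\delta_i>\delta_j$ for all $j\neq i$, and neither $(a_z)$ nor $(b_z)$ is constant. Then no relation with $\alpha_i\neq0$ is enforceable.
\end{proposition}

\subsection{Fair strategies}
A strategy is \emph{fair} if it enforces $\pi^i=\sum_{j\neq i}w_j\pi^j$ for given positive weights that sum to one. As before, each payoff is evaluated with its owner's discount function.

\begin{theorem}[Existence of fair strategies]\label{thm:fair}
For any positive weights, there exist discount functions under which the key player has a fair strategy if and only if
\begin{equation}\label{eq:fair}
a_0>b_0\quad\text{or}\quad a_{n-1}>b_{n-1}.
\end{equation}
If \eqref{eq:fair} holds, the co-players can be taken to share a geometric factor, and the key player to be quasi-hyperbolic with the same long-run factor.
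\end{theorem}

Thus no choice of discount functions yields a fair strategy in the prisoner's dilemma or the public goods game. In the snowdrift game a suitable present bias does.

\subsection{Nearly equal discount factors}
Theorem~\ref{thm:majority} concerns exact enforcement. To see how large the error must be, fix $\delta\in(0,1)$ and $\theta\in\mathbb R^n$. Let the players discount geometrically with $\delta_j=\delta e^{\eta\theta_j}$, where $\eta>0$ is small. For a fixed relation $(\alpha,\gamma)$, let $E(\eta)$ be the infimum of the $\eps$ for which it is $\eps$-enforceable, and put $\alpha(\tau)=(\alpha_je^{\theta_j\tau})_{j=1}^n$.

Let $\Omega$ be the set of vectors that, with some constant, form an enforceable relation under the common factor $\delta$. Let $\Omega_0\subseteq\Omega$ be the open set of vectors that satisfy \eqref{eq:commontail} strictly for some pair $x^\pm$.

\begin{theorem}[Exponential error bounds]\label{thm:error}
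Suppose that, for some pair $x^\pm$, the relation satisfies \eqref{eq:commonlevel} and \eqref{eq:commontail} with all inequalities strict. Let $\tau_1,\tau_2>0$.
\begin{enumerate}
\item[a)] If $\alpha(\tau)\in\Omega_0$ for all $\tau\in[0,\tau_1]$, which is true for small $\tau_1$, then $E(\eta)=O(\delta^{\tau_1/\eta})$ as $\eta\to0$.
\item[b)] If $\alpha(\tau_2)\notin\Omega$, then $\liminf_{\eta\to0}E(\eta)\,\delta^{-\tau_2/\eta}>0$.
\end{enumerate}
\end{theorem}

If the path $\alpha(\tau)$ stays in $\Omega_0$ before a time $\tau^*$ and lies outside $\Omega$ just after it, the two bounds give $E(\eta)=\delta^{(\tau^*+o(1))/\eta}$.

\section{Applications to multiplayer social dilemmas}\label{sec:applications}

In the public goods game the sequences $x_t^\pm$ can be eliminated for all discount functions. The two propositions of this section are proved in the appendices. Put
\[
q_j(t)=\frac{rc}{n}\sum_{j'=1}^n\beta^t_{j'}-c\beta_j^t,\qquad Q(t)=\sum_{j\neq i}|q_j(t)|.
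\]

\begin{proposition}[Enforceable relations in the public goods game]\label{prop:pgg}
A relation is $\eps$-enforceable in the public goods game if and only if
\begin{gather}
\sum_{h\geq t}Q(h)\leq2\eps+\sum_{h>t}|q_i(h)|\quad\text{for all }t\geq0,\label{eq:pggtail}\\
\Big|2\gamma-c(r-1)\sum_j\alpha_j\Big|\leq2\eps+\sum_{t\geq0}\big(|q_i(t)|-Q(t)\big).\label{eq:pgglevel}
\end{gather}
\end{proposition}

Two special cases follow by substitution. In both, take \eqref{eq:slw} with equal weights, $0<s<1$ and $0\leq l\leq rc-c$. This includes the extortionate relations ($l=0$) and the generous ones ($l=rc-c$).

First, let all players share a discount function $d$, and let $s\geq1-\frac{n}{r(n-1)}$. The relation is enforceable if and only if
\[
\sum_{h>t}d(h)\geq\frac{1-(1-s)(r-r/n)}{1-(1-s)(1-r/n)}\,\sum_{h\geq t}d(h)
\]
for all $t$. The fraction is the threshold discount factor found in \cite{GC}, which therefore has to be met in every round.

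Second, let $n=2$, with geometric factors $\delta_i$ and $\delta_j$. The least possible error is
\[
\frac c4\,\sup_{t\geq0}\Big\{s\big(r-(2-r)\delta_i\big)\delta_i^t-(r\delta_j+r-2)\,\delta_j^t\Big\}.
\]
Hence the relation is enforceable if and only if
\[
\delta_i\leq\delta_j\quad\text{and}\quad s\leq\frac{r\delta_j+r-2}{r-(2-r)\delta_i}.
\]

For geometric discounting we can also say exactly when any control is possible.

\begin{proposition}[Thresholds in the public goods game]\label{prop:pggthreshold}
Let all players discount geometrically, and let $k$ of them, the key player included, have the factor $\delta_i$. Some relation is enforceable in the public goods game if and only if
\[
\delta_i(rk-n)\geq r(n-k),
\]
or all co-players share a factor $\delta$ with $r\delta\geq|(n-1)r-n|$.
\end{proposition}

Take $n=5$ and $r=2$, the example used in \cite{GC}. Unless all five factors agree, control is possible precisely when the key player and three co-players share a factor of at least $2/3$.

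In the snowdrift game, \eqref{eq:quorum} fails for every $k<n$. When long-run factors exist, two co-players with different factors are therefore enough to rule out every relation involving a co-player. On the other hand, $a_0>b_0$, so Theorem~\ref{thm:fair} applies. Take $b=2$, $c=1$, $n=5$ and equal weights. The construction in Section~\ref{sec:prooffair} works with $s=7/8$ and $\delta=8/9$, which gives the key player the present bias $\lambda=7/16$. By \eqref{eq:zd}, the following strategy is then fair, where $z$ counts the co-players who cooperated in the preceding round.
\begin{itemize}
\item Cooperate in round $0$.
\item Cooperate in round $1$ with probability $5z/(4z+4)$.
\item Later, cooperate with probability $(9z+4)/(8z+8)$ after cooperating, and defect after defecting.
\end{itemize}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:general}}
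\emph{Necessity.} Let $I_t$ be the set of numbers $v$ for which some rule started in round $t$ keeps $\sum_{h\geq t}f(\beta^h,x_h,y_h)$ within $\eps$ of $v$ for all $y_t,y_{t+1},\dots$ Every $v\in I_t$ satisfies
\begin{equation}\label{eq:bounded}
|v|\leq\eps+K\sum_{h\geq t}\|\beta^h\|.
\end{equation}
The rules form a countable product of copies of $[0,1]$, which is compact. For each sequence of co-player actions the sum is continuous in the rule, since $\sum_h\|\beta^h\|<\infty$. Thus $I_t$ is the projection of a compact set and is compact.

If $v\in I_t$ is achieved by a rule whose first move is $x$, then
\begin{equation}\label{eq:step}
v-f(\beta^t,x,y)\in I_{t+1}\quad\text{for every }y.
\end{equation}
By Lemma~\ref{lem:rules} we have $\gamma\in I_0$, so every $I_t$ is nonempty. Let $U_t=\max I_t$ and $L_t=\min I_t$, and let $x_t^+$ and $x_t^-$ be the first moves of rules that achieve them. From \eqref{eq:step},
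\begin{gather*}
U_t\leq m(\beta^t,x_t^+)+U_{t+1},\qquad L_t\geq M(\beta^t,x_t^-)+L_{t+1},\\
\omega(\beta^t,x_t^\pm)\leq U_{t+1}-L_{t+1}.
\end{gather*}
Iterating the first two inequalities and using \eqref{eq:bounded} gives
\[
U_t\leq\eps+\sum_{h\geq t}m(\beta^h,x_h^+),\quad L_t\geq-\eps+\sum_{h\geq t}M(\beta^h,x_h^-).
\]
Now $L_0\leq\gamma\leq U_0$ yields \eqref{eq:level}, and the bound on $\omega$ yields \eqref{eq:tail}.

\emph{Sufficiency.} Define $U_t$ and $L_t$ by equality in the last display. Then \eqref{eq:level} reads $L_0\leq\gamma\leq U_0$, and \eqref{eq:tail} reads $\omega(\beta^t,x_t^\pm)\leq U_{t+1}-L_{t+1}$. For every $y$,
\begin{align*}
U_t-f(\beta^t,x_t^+,y)&\in[U_{t+1}-\omega(\beta^t,x_t^+),\,U_{t+1}],\\
L_t-f(\beta^t,x_t^-,y)&\in[L_{t+1},\,L_{t+1}+\omega(\beta^t,x_t^-)],
\end{align*}
so both numbers lie in $[L_{t+1},U_{t+1}]$.

Put $v_0=\gamma$. Given $v_t\in[L_t,U_t]$, write $v_t=pU_t+(1-p)L_t$ with $p\in[0,1]$. Play $x_t=px_t^++(1-p)x_t^-$, and set $v_{t+1}=v_t-f(\beta^t,x_t,y_t)$. Since $f$ is affine in $x$, the number $v_{t+1}$ is a convex combination of the two numbers above, and it lies in $[L_{t+1},U_{t+1}]$. As $U_t\to\eps$ and $L_t\to-\eps$, this rule satisfies \eqref{eq:rule}.\hfill\qedsymbol

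\subsection{Proof of Theorem \ref{thm:explicit}}
Call $J_t=[t\Delta,(t+1)\Delta]$ a cell, and put $N_t=\|\beta(t\Delta)\|$ and $\nu_t=N_t-N_{t+1}$. Each coordinate of $\beta(\tau)$ has constant sign and nonincreasing modulus. Hence $\|\beta(\tau)-\beta(\tau')\|\leq\nu_t$ for $\tau,\tau'\in J_t$, and
\begin{gather*}
\Delta N_{t+1}\leq\|\beta^t\|\leq\Delta N_t,\\
N_{t+1}\geq e^{-H\Delta}N_t,\qquad\nu_t\leq H\Delta N_t.
\end{gather*}
Since $\beta^t/\Delta$ is the average of $\beta(\tau)$ over $J_t$,
\begin{equation}\label{eq:cell}
\Big|v^\pm(\beta^t)-\int_{J_t}v^\pm(\beta(\tau))\,d\tau\Big|\leq K\Delta\nu_t.
\end{equation}
Summing over cells shows that the sums $\sum_tv^\pm(\beta^t)$ converge to the integrals in \eqref{eq:intlevel} as $\Delta\to0$, and that
\begin{equation}\label{eq:riemann}
\Big|\sum_{h\geq t}\Gamma(\beta^h)-G(t\Delta)\Big|\leq2K\Delta N_t.
\end{equation}

\emph{Part b).} If the relation is enforceable, Theorem~\ref{thm:general} gives $\sum_tv^-(\beta^t)\leq\gamma\leq\sum_tv^+(\beta^t)$ and $\sum_{h>t}\Gamma(\beta^h)\geq0$ for all $t$. Letting $\Delta\to0$ gives \eqref{eq:intlevel} and, by \eqref{eq:riemann} and continuity, $G\geq0$.

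Conversely, let $\zeta>0$ be the infimum in \eqref{eq:inttail}, and let $x_t^\pm$ attain $v^\pm(\beta^t)$. For small $\Delta$ and all $t$,
\begin{align*}
\sum_{h>t}\Gamma(\beta^h)&\geq(\zeta-2K\Delta)e^{-H\Delta}N_t\\
&\geq2K\Delta N_t\geq\omega(\beta^t,x_t^\pm).
\end{align*}
This is \eqref{eq:tail}. If \eqref{eq:intlevel} is strict, then \eqref{eq:level} also holds for small $\Delta$.

\emph{Part a), sufficiency.} By integration, \eqref{eq:monotone} also holds with $\beta^t$ in place of $\beta(\tau)$. At all these vectors, $v^+$ is therefore attained by $x=1$ and $v^-$ by $x=0$. The preceding paragraph gives \eqref{eq:tail} for these actions. As $m(\cdot,1)$ is a minimum of linear functions,
\[
m(\beta^t,1)\geq\int_{J_t}m(\beta(\tau),1)\,d\tau,
\]
and the reverse inequality holds for $M(\cdot,0)$. So \eqref{eq:intlevel} implies \eqref{eq:level} even when it is not strict, and Proposition~\ref{prop:zd} applies.

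\emph{Part a), necessity.} Only \eqref{eq:inttail} remains to be shown. For every $x$, monotonicity gives
\begin{align*}
m(\beta^t,x)&\leq m(\beta^t,1)-\kappa(1-x)\|\beta^t\|,\\
M(\beta^t,x)&\geq M(\beta^t,0)+\kappa x\|\beta^t\|.
\end{align*}
Thus $\omega(\beta^t,x)\geq\kappa\|\beta^t\|-\Gamma(\beta^t)$. Whenever the relation is enforceable, \eqref{eq:tail} now implies
\begin{equation}\label{eq:margin}
\sum_{h\geq t}\Gamma(\beta^h)\geq\kappa\Delta e^{-H\Delta}N_t\quad\text{for all }t.
\end{equation}

This margin has the same order as the error in \eqref{eq:riemann}, so that estimate must be improved. For $x\in\{0,1\}$, each difference $f(\beta(\tau),x,y)-f(\beta(\tau),x,y')$ is a linear combination of the densities. By Assumption~\ref{ass:regular}, a finite set $Z$, independent of $\Delta$, cuts $[0,\infty)$ into intervals on which none of these differences changes sign.

On a cell that misses $Z$, one profile $y$ attains $m(\beta(\tau),1)$ throughout, and one attains $M(\beta(\tau),0)$ throughout. The left-hand side of \eqref{eq:cell} vanishes on such a cell. At most $2|Z|$ cells meet $Z$, so the bound in \eqref{eq:riemann} improves to $4|Z|KH\Delta^2N_t$. Together with \eqref{eq:margin}, this gives
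\[
G(t\Delta)\geq\big(\kappa\Delta-O(\Delta^2)\big)N_t
\]
uniformly in $t$.

On $J_t$, the derivative $G'=-\Gamma(\beta(\cdot))$ varies by at most $2K\nu_t$. Hence $G$ differs from its chord over $J_t$ by at most $2KH\Delta^2N_t$. It follows that $G(\tau)\geq(\kappa\Delta-O(\Delta^2))N_t$ for all $\tau\in J_t$, again uniformly in $t$. Fix one sufficiently small $\Delta$ at which the relation is enforceable. Since $N_t\geq\|\beta(\tau)\|$ on $J_t$, the infimum in \eqref{eq:inttail} is at least $\kappa\Delta/2$.\hfill\qedsymbol

\subsection{Proofs of Theorem \ref{thm:majority} and Proposition \ref{prop:patient}}
We need three facts about the stage game. Let $\mu>0$ be the minimum of $b_{z+1}-a_z$ over $0\leq z<n-1$.

\begin{lemma}\label{lem:gap}
Suppose $\Gamma(\beta)>0$, and let $S=\{j:\beta_j\neq0\}$. Then $|\beta_i|<\sum_{j\neq i}|\beta_j|$. Moreover, either $S$ is the set of all co-players, or $i\in S$ and $a_{|S|-1}>b_{n-|S|}$.
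\end{lemma}

\begin{IEEEproof}
Choose $x^\pm$ with $m(\beta,x^+)>M(\beta,x^-)$. Then $x^+\neq x^-$. Replacing $\beta$ by $-\beta$ exchanges their roles and does not affect the conclusions, so assume $x^+>x^-$. The affine function $f(\beta,\cdot,y)$ is then increasing for every $y$, and hence $m(\beta,1)>M(\beta,0)$. In other words, $f$ is larger at every profile where $i$ cooperates than at every profile where $i$ defects.

Put $A=\sum_j\beta_j$. We compare three pairs of profiles, the first two in the manner of \cite{HWTN,GC}. Comparing full cooperation with full defection gives $Aa_{n-1}>Ab_0$, so $A>0$. Comparing the profile where only $i$ cooperates with the one where only $j$ cooperates gives $(\beta_j-\beta_i)(b_1-a_0)>0$. So $\beta_j>\beta_i$ for all $j\neq i$. The first claim follows from $A>0$ if $\beta_i<0$, and from $\beta_j>\beta_i$ otherwise.

If $\beta_i=0$, then all the other coordinates are positive. If $i\in S$, compare the profile where exactly the members of $S$ cooperate with the one where exactly they defect. This gives $Aa_{|S|-1}>Ab_{n-|S|}$.
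\end{IEEEproof}

\begin{lemma}\label{lem:spread}
For all $\beta$, all $x$ and any two co-players $j\neq j'$, we have $\omega(\beta,x)\geq\mu|\beta_j-\beta_{j'}|$.
\end{lemma}

\begin{IEEEproof}
Let $j$ be the only cooperating co-player in $y$, and $j'$ the only one in $y'$. Then $f(\beta,x,y')-f(\beta,x,y)$ equals
$(\beta_j-\beta_{j'})\,[x(b_2-a_1)+(1-x)(b_1-a_0)]$.
\end{IEEEproof}

\begin{lemma}\label{lem:slope}
Let $S$ contain $i$ and have $k\geq2$ members. Let $w$ be positive on $S\setminus\{i\}$, zero elsewhere, and sum to one. For all $s<1$ close to one, $\beta=(-s,w)$ satisfies
\[
m(\beta,1)=(1-s)a_{k-1},\qquad M(\beta,0)=(1-s)b_{n-k}.
\]
\end{lemma}

\begin{IEEEproof}
Let the key player and $z$ co-players cooperate. If all members of $S$ cooperate, then $f=(1-s)a_z$, and the least possible $z$ is $k-1$. If some $j\in S$ defects, then $f\geq(1-s)a_0+\mu w_j$, which exceeds $(1-s)a_{k-1}$ for $s$ close to one.

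Now let the key player defect. If all members of $S$ defect, then $f=(1-s)b_z$, and the largest possible $z$ is $n-k$. If some $j\in S$ cooperates, then $f\leq(1-s)b_{n-1}-\mu w_j$, which is below $(1-s)b_{n-k}$ for $s$ close to one.
\end{IEEEproof}

Consider an enforceable relation, with sequences $x_t^\pm$ as in Theorem~\ref{thm:general}. By \eqref{eq:tail},
\begin{equation}\label{eq:budget}
0\leq\omega(\beta^t,x_t^+)\leq\sum_{h>t}\Gamma(\beta^h).
\end{equation}
Say that the key player \emph{dominates} if $\beta_j^t=o(\|\beta^t\|)$ for every $j\neq i$. In that case Lemma~\ref{lem:gap} gives $\Gamma(\beta^t)\leq0$ for large $t$, so \eqref{eq:budget} forces
\begin{equation}\label{eq:flat}
\omega(\beta^t,x_t^+)=0\quad\text{for all large }t.
\end{equation}

\emph{Theorem \ref{thm:majority}a).} Let $\delta^*$ be the largest $\delta_j$ with $\alpha_j\neq0$, and let $S=\{j:\alpha_j\neq0,\ \delta_j=\delta^*\}$. Let $\hat\beta^t$ agree with $\beta^t$ on $S$ and vanish elsewhere. Because $d_j(t+1)/d_j(t)\to\delta_j<1$ for every $j$,
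\[
\|\beta^t-\hat\beta^t\|=o(\|\beta^t\|),\qquad\sum_{h>t}\|\beta^h\|=O(\|\beta^t\|).
\]
The co-players' factors are not all equal, so some co-player $j'$ lies outside $S$.

Suppose that $\Gamma(\hat\beta^t)\leq0$ for all $t$. Since $\Gamma$ is Lipschitz, \eqref{eq:budget} and the two estimates give $\omega(\beta^t,x_t^+)=o(\|\beta^t\|)$. We also have $\beta^t_{j'}=o(\|\beta^t\|)$, so Lemma~\ref{lem:spread} shows that the key player dominates. By \eqref{eq:flat} and Lemma~\ref{lem:spread} again, for large $t$ the number $\alpha_jd_j(t)$ is the same for all co-players. It is nonzero by hypothesis. Then all co-players have the same long-run factor, a contradiction.

Hence $\Gamma(\hat\beta^t)>0$ for some $t$. The support of $\hat\beta^t$ is $S$, which omits $j'$. By Lemma~\ref{lem:gap}, $i\in S$ and $a_{|S|-1}>b_{n-|S|}$. Thus $\alpha_i\neq0$, $\delta^*=\delta_i$ and $|S|\leq k$. Since $(a_z)$ and $(b_z)$ are nondecreasing, \eqref{eq:quorum} follows. Finally, $k\leq n-k$ would give $a_{k-1}<b_k\leq b_{n-k}$, so $k>n/2$.

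\emph{Theorem \ref{thm:majority}b).} Inequality \eqref{eq:quorum} implies $k\geq2$. Apply Lemma~\ref{lem:slope} to the $k$ players, with equal weights, and call the resulting vector $\alpha$. Then $m(\alpha,1)>M(\alpha,0)$ and $\beta^t=(1-\delta_i)\delta_i^t\alpha$. Take $\gamma=M(\alpha,0)$, $x^+=1$ and $x^-=0$. Then \eqref{eq:commonlevel} holds, and \eqref{eq:commontail} holds for $\delta_i$ above a threshold less than one. Let $\bar\delta$ be the largest of these thresholds over the finitely many admissible $k$.\hfill\qedsymbol

\emph{Proposition \ref{prop:patient}.} Suppose a relation with $\alpha_i\neq0$ is enforceable. The key player dominates, so \eqref{eq:flat} holds. Divide it by $|\beta_i^t|$ and pass to a limit point $x$ of $(x_t^+)$. We find that $xa_z+(1-x)b_z$ does not depend on $z$. This contradicts $a_{n-1}>a_0$ and $b_{n-1}>b_0$.\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:fair}}\label{sec:prooffair}
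Here $\alpha=(-1,w)$ and $\gamma=0$.

\emph{Necessity.} Suppose $a_0\leq b_0$ and $a_{n-1}\leq b_{n-1}$, and take a rule that satisfies \eqref{eq:rule} with $\eps=0$. Put $B_t=\sum_{j\neq i}w_jd_j(t)$, so that $\sum_t(B_t-d_i(t))=0$. If all co-players always cooperate, the $t$-th term in \eqref{eq:rule} is
\begin{multline*}
(B_t-d_i(t))\,a_{n-1}\\-(1-x_t)\big[B_t(a_{n-1}-a_{n-2})+d_i(t)(b_{n-1}-a_{n-1})\big].
\end{multline*}
The two payoff differences in the bracket are nonnegative, and their sum $b_{n-1}-a_{n-2}$ is positive. So the bracket is nonnegative for all $t$ and positive for $t=0$. The terms can sum to zero only if $x_0=1$.

If all co-players always defect, the $t$-th term is
\[
(B_t-d_i(t))\,b_0+x_t\big[B_t(b_1-b_0)+d_i(t)(b_0-a_0)\big].
\]
The same reasoning gives $x_0=0$, a contradiction.

\emph{Sufficiency.} Fix $s\in(0,1)$ and $\beta=(-s,w)$ as in Lemma~\ref{lem:slope} with $k=n$. Give the co-players the geometric factor $\delta$, and put
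\[
d_i(0)=1-s\delta,\qquad d_i(t)=s(1-\delta)\delta^t\quad(t\geq1).
\]
This function is quasi-hyperbolic with $\lambda=s(1-\delta)/(1-s\delta)$. For $t\geq1$ we have $\beta^t=(1-\delta)\delta^t\beta$, and we take $x_t^+=1$ and $x_t^-=0$. Since $m(\beta,1)>M(\beta,0)$, condition \eqref{eq:tail} holds for all $t\geq1$ when $\delta$ is close to one.

Take $x_0^+=x_0^-=x$. Both \eqref{eq:level} and the case $t=0$ of \eqref{eq:tail} follow if, for all $y$,
\begin{equation}\label{eq:first}
\delta(1-s)b_0\leq-f(\beta^0,x,y)\leq\delta(1-s)a_{n-1}.
\end{equation}
The middle term equals
\[
\delta(1-s)g^i(x,y)+(1-\delta)\sum_{j\neq i}w_j\big[g^i(x,y)-g^j(x,y)\big].
\]
If $a_0>b_0$, take $x=1$. Then $g^i\in[a_0,a_{n-1}]$ and the sum is nonpositive. So the upper bound in \eqref{eq:first} always holds, and the lower bound holds for $\delta$ close to one. If $a_{n-1}>b_{n-1}$, take $x=0$. Then $g^i\in[b_0,b_{n-1}]$ and the sum is nonnegative. So the lower bound always holds, and the upper bound holds for $\delta$ close to one.\hfill\qedsymbol

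\subsection{Proof of Theorem \ref{thm:error}}
Let $T=\lfloor\tau_1/\eta\rfloor$ in part a) and $T=\lfloor\tau_2/\eta\rfloor$ in part b). As $\eta\to0$, uniformly in $t$,
\begin{equation}\label{eq:drift}
\begin{aligned}
\beta^t&=(1-\delta)\delta^t\big(\alpha(\eta t)+O(\eta)\big)&&(t\leq T),\\
\|\beta^{T+t}\|&=O\big(\delta^T\,((1+\delta)/2)^t\big)&&(t\geq0).
\end{aligned}
\end{equation}

\emph{Part a).} For $\tau\in[0,\tau_1]$, consider the pairs $x^\pm$ that satisfy \eqref{eq:commontail} strictly at $\alpha(\tau)$. They form a nonempty convex set, because $m$ is concave and $M$ is convex in $x$. Each such pair remains valid for nearby $\tau$. A partition of unity therefore gives a continuous choice $x^\pm(\tau)$, and we may arrange that $x^\pm(0)$ is the pair in the hypothesis. By compactness, the slack in \eqref{eq:commontail} is bounded away from zero.

Put $\chi(\tau)=m(\alpha(\tau),x^+(\tau))-M(\alpha(\tau),x^-(\tau))$. Extend $x^\pm$ and $\chi$ by constants beyond $\tau_1$, and take $x_t^\pm=x^\pm(\eta t)$. The function $\chi$ is bounded and uniformly continuous. By \eqref{eq:drift}, uniformly for $t\leq T$, the sum in \eqref{eq:tail} is
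\[
\delta^{t+1}\big(\chi(\eta t)+o(1)\big)+O(\delta^T),
\]
while the left-hand side is
\[
(1-\delta)\delta^t\big(\omega(\alpha(\eta t),x_t^\pm)+o(1)\big).
\]
The slack absorbs the $o(1)$ terms. For $t>T$, both the sum and the left-hand side are $O(\delta^T)$. So \eqref{eq:tail} holds with some $\eps=O(\delta^T)$. The two sums in \eqref{eq:level} converge to $M(\alpha,x^-(0))$ and $m(\alpha,x^+(0))$, so \eqref{eq:level} holds for small $\eta$.

\emph{Part b).} Suppose that, along a sequence $\eta\to0$, the relation is $\eps$-enforceable with $\eps=o(\delta^T)$. Take sequences as in Theorem~\ref{thm:general}. Passing to a diagonal subsequence, assume that $x^\pm_{T+t}$ converges for each $t\geq0$. For fixed $t$,
\[
\delta^{-T}\beta^{T+t}\to(1-\delta)\delta^t\alpha(\tau_2).
\]
Divide \eqref{eq:tail} for round $T+t$ by $\delta^T$. By \eqref{eq:drift} and dominated convergence, the limiting sequences satisfy \eqref{eq:tail} with $\eps=0$ for the vector $\alpha(\tau_2)$ and the common factor $\delta$.

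Drop their first terms. The shifted sequences still satisfy \eqref{eq:tail}, by homogeneity. The dropped inequality shows that their two sums in \eqref{eq:level} are in the right order, so some constant lies between them. Theorem~\ref{thm:general} now gives $\alpha(\tau_2)\in\Omega$, a contradiction.\hfill\qedsymbol

\section{Final remarks}\label{sec:final}
We have characterized the payoff relations that one player can enforce when discounting is neither common nor geometric and memory is unrestricted. Exact control in a multiplayer social dilemma depends on how closely the players' time preferences agree. It can be lost through an arbitrarily small difference in patience, and in some games a present bias creates control that a common factor does not allow. Two questions are left open. One is an explicit criterion for the non-monotone relations that fall between the two conditions of Theorem~\ref{thm:explicit}b). The other is the counterpart of Theorem~\ref{thm:majority} for hyperbolic discounting, where $d_j(t+1)/d_j(t)$ tends to one.

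\appendices
\section{Proof of Proposition \ref{prop:pgg}}
Identify $C$ with $1$ and $D$ with $0$, and let $y^j$ be the action of co-player $j$. In the public goods game,
\[
f(\beta^t,x,y)=q_i(t)\,x+\sum_{j\neq i}q_j(t)\,y^j.
\]
Hence $\omega(\beta^t,x)=Q(t)$ for every $x$. In Theorem~\ref{thm:general} we may therefore take $x_t^\pm$ to attain $v^\pm(\beta^t)$. Optimizing each term separately gives
\begin{align*}
v^+(\beta^t)-v^-(\beta^t)&=|q_i(t)|-Q(t),\\
v^+(\beta^t)+v^-(\beta^t)&=\sum_jq_j(t)=c(r-1)\sum_j\beta_j^t.
\end{align*}
With these values \eqref{eq:tail} becomes \eqref{eq:pggtail}. Since $\sum_t\beta^t=\alpha$, condition \eqref{eq:level} becomes \eqref{eq:pgglevel}.\hfill\qedsymbol

\section{Proof of Proposition \ref{prop:pggthreshold}}
Write $\rho=r/n$, and suppose $(\alpha,\gamma)$ is enforceable. Let $\delta$ be the largest $\delta_j$ with $\alpha_j\neq0$, and let $S=\{j:\delta_j=\delta\}$. Let $\hat\alpha\neq0$ agree with $\alpha$ on $S$ and vanish elsewhere. Put $A=\sum_j\hat\alpha_j$ and $q_j=\rho A-\hat\alpha_j$, so that $\sum_jq_j=(r-1)A$. Dividing \eqref{eq:pggtail} by $c\delta^t$ and letting $t\to\infty$ gives
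\begin{equation}\label{eq:top}
\sum_{j\neq i}|q_j|\leq\delta|q_i|.
\end{equation}

If $A=0$, then $|q_i|\leq\sum_{j\neq i}|q_j|$. Together with \eqref{eq:top} this forces $q=0$, and so $\hat\alpha=0$, which is false. We may thus rescale so that $A=1$. Then $r-1-q_i\leq\delta|q_i|$, which implies $q_i>0$. Also, $q_j=\rho$ for every $j\notin S$.

Suppose $i\in S$, and put $P=\sum_{j\in S\setminus\{i\}}q_j$. Then $\delta=\delta_i$ and $q_i=k\rho-1-P$. By \eqref{eq:top},
\[
\delta_i(k\rho-1)\geq(n-k)\rho+|P|+\delta_iP\geq(n-k)\rho,
\]
which is the first condition. Suppose instead that $i\notin S$. Then $q_i=\rho$, so \eqref{eq:top} forces every co-player into $S$. It also gives $\delta\rho\geq|r-1-\rho|$, which is the second condition.

Conversely, under the first condition take $\alpha_i=1-(k-1)\rho$, take $\alpha_j=\rho$ for the co-players with factor $\delta_i$, and take $\alpha_j=0$ for the others. Under the second condition take $\alpha_i=0$ and $\alpha_j=1/(n-1)$ for all co-players. In each case the players who appear in the relation share one factor, and \eqref{eq:top} holds. This gives \eqref{eq:pggtail} with $\eps=0$, and \eqref{eq:pgglevel} holds for $\gamma=c(r-1)/2$.\hfill\qedsymbol

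\end{document}
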